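\documentclass[final,3p,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\GLP}{G^{\rm LP}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\aaa}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}

\begin{document}
\begin{frontmatter}
\title{A short determination of the linear programming relaxation permutation symmetry group for orthogonal arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Orthogonal arrays with $k$ factors, $2$ levels and strength $2$ are the solutions of an integer linear program in $2^k$ variables. Arquette and Bulutoglu showed by a computer assisted case analysis that, for $k\geq4$, its linear programming relaxation has permutation symmetry group $S_2^k\rtimes S_{k+1}$. We give a short self-contained proof. The symmetries are the permutations that preserve the squared inner products of sign vectors of length $k+1$, and one identity, applied twice, shows that these are signed permutations of the coordinates. The same approach settles the conjecture of Arquette and Bulutoglu on the other strengths and numbers of levels.
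\end{abstract}
\end{frontmatter}

\section{Introduction}
An orthogonal array OA$(N,k,s,t)$ has $N$ runs (rows) and $k$ factors (columns) with entries from a set of $s$ levels, and any $t$ of its columns show each $t$-tuple of levels $N/s^t$ times. The number $t$ is its \textit{strength}. If there is one variable for the frequency of each possible run, these conditions form an integer linear program (ILP), see Bulutoglu and Margot~\cite{BM}. The permutations of the variables that preserve the feasible set of its linear programming (LP) relaxation form the \textit{LP relaxation permutation symmetry group} $\GLP$. This group allows a branch-and-bound solver to discard equivalent subproblems, see Margot~\cite{Margot}.

Arquette and Bulutoglu~\cite{AB} determined $\GLP$ for $s=2$ and $t\leq2$. Their strength two proof expands the image of each constraint row in main effects and interactions. A chain of nine lemmas, one of them a computer enumeration, then restricts the possible expansions and counts those that remain. We work with pairs of runs instead of constraint rows, so that there are no expansions to classify.

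Our first step comes from earlier work. The group $\GLP$ is the stabilizer of the row space of the constraints~\cite{AB}, and Geyer, Bulutoglu, and Ryan~\cite{GBR} compute such stabilizers from the entries of the orthogonal projection onto that space. We evaluate these entries in closed form after adjoining a constant factor to each run. The constant factor is the device behind the OD-equivalence of Bulutoglu and Ryan~\cite{BR}.

The problem that results has been solved in other settings. It is equivalent to finding the isometries of the cut polytope, which was done by Deza, Grishukhin, and Laurent~\cite{DGL}; see the statement in~\cite{DGP}. It can also be reduced to finding the automorphisms of the folded hypercube. Mirafzal~\cite{Mirafzal} obtains these from an analysis of $4$-cycles, an induction on distance, and a comparison of group orders. The proof below uses neither result, and replaces those steps by the single identity~(\ref{eqn:key}). Normalizing a map on a few test vectors and then recovering coordinates from squared inner products is an idea from proofs of Wigner's theorem, see Bargmann~\cite{Bargmann} and Geh\'er~\cite{Geher}. Here the test vectors must be sign vectors, and two adjacent ones together with their neighbors turn out to be enough.

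\section{Preliminaries and statement of the results}
Take the two levels to be $\pm1$, so that the set of possible runs is $X=\{\pm1\}^k$. Let $\M$ have a column for each $\x\in X$ and a row for each $l\subseteq\{1,\dots,k\}$ with $|l|\leq t$, with entry $\prod_{i\in l}x_i$. Let $\J$ have entry $N>0$ at $l=\emptyset$ and zeros elsewhere. The LP relaxation of the OA$(N,k,2,t)$ defining ILP of~\cite{AB} has objective function zero and feasible set
\begin{equation}\label{eqn:F}
\mathcal{F}=\{\f\in\mathbb{R}^X:\ \M\f=\J,\ \f\geq\0\}.
\end{equation}
Thus $\GLP$ is the group of permutations of $X$ whose permutation matrices preserve $\mathcal{F}$. The following are the two theorems of~\cite{AB}, the second being the main one.

\begin{thm}\label{thm:one}
If $t=1$ and $k\geq1$, then $\GLP\cong S_2\wr S_k$.
\end{thm}

\begin{thm}\label{thm:two}
If $t=2$ and $k\geq4$, then $\GLP\cong S_2^k\rtimes S_{k+1}$.
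\end{thm}

A product of a nonempty set of coordinates sums to zero over $X$. Hence $\mathcal{F}$ contains the constant vector with entries $N/2^k$, and $\M\M^{\top}=2^k\mathbf{I}$. The orthogonal projection onto ${\rm Row}(\M)$ is therefore $\PP=2^{-k}\M^{\top}\M$, that is,
\begin{equation}\label{eqn:P}
2^k\PP(\x,\y)=\sum_{|l|\leq t}\ \prod_{i\in l}x_iy_i .
\end{equation}
Both proofs start from the next lemma, which combines \cite[Lemma~4]{AB} and \cite[Lemma~1]{GBR}. Its proof applies to any set of the form~(\ref{eqn:F}) that contains a positive constant vector $\f^*$.

\begin{lem}\label{lem:P}
A permutation $g$ of $X$ lies in $\GLP$ if and only if $\PP(g\x,g\y)=\PP(\x,\y)$ for all $\x,\y\in X$.
\end{lem}

\begin{proof}
The condition says that the permutation matrix $\Q$ of $g$ commutes with $\PP$. As $\Q$ is orthogonal, this holds if and only if $\Q$ preserves ${\rm Null}(\PP)={\rm Null}(\M)$. If it does, then it preserves $\mathcal{F}=(\f^*+{\rm Null}(\M))\cap\mathbb{R}_{\geq0}^X$, since $\Q\f^*=\f^*$. Conversely, suppose that $\Q$ preserves $\mathcal{F}$, and let $\w\in{\rm Null}(\M)$. For small $\varepsilon>0$ we have $\f^*+\varepsilon\w\in\mathcal{F}$. Then $\f^*+\varepsilon\Q\w\in\mathcal{F}$, so $\Q\w\in{\rm Null}(\M)$.
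\end{proof}

Allowing only rational $\f$, as in~\cite{AB}, gives the same group, because it suffices to take $\w$ and $\varepsilon$ rational. In what follows $\1$ is the all ones vector, and $\aaa^{(i)}$ is the vector $\aaa$ with its $i$th entry negated.

\section{The strength one case}

\begin{proof}[{\bf Proof of Theorem \ref{thm:one}}]
By~(\ref{eqn:P}), $2^k\PP(\x,\y)=1+\x\cdot\y$. So $\GLP$ consists of the permutations of $X$ that preserve inner products, and it contains the group $S_2\wr S_k$ of signed permutations of the coordinates. Let $g\in\GLP$. After composing with a sign change, we may assume that $g$ fixes $\1$. Then $g$ permutes the vectors $\1^{(i)}$, which are the solutions of $\1\cdot\x=k-2$. After composing with a coordinate permutation, we may assume that $g$ fixes these too. Now $2x_i=\1\cdot\x-\1^{(i)}\cdot\x$ shows that $g$ fixes every $\x$.
\end{proof}

\section{The strength two case}
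Let $t=2$ and $n=k+1$, and number the coordinates of $\uu\in\{\pm1\}^n$ from $0$ to $k$. Each pair $[\uu]=\{\uu,-\uu\}$ has exactly one member of the form $(1,\x)$. We use this to identify $X$ with the set of such pairs. For $\uu=(1,\x)$ and $\vv=(1,\y)$, equation~(\ref{eqn:P}) reads
\[
2^k\PP(\x,\y)=1+\sum_{0\leq i<j\leq k}(u_iv_i)(u_jv_j)=1+\frac{(\uu\cdot\vv)^2-n}{2}.
\]
Hence, by Lemma~\ref{lem:P},
\begin{equation}\label{eqn:G}
\GLP\text{ is the group of permutations of the pairs }[\uu]\text{ that preserve }(\uu\cdot\vv)^2 .
\end{equation}

\begin{lem}\label{lem:fix}
Let $\aaa\in\{\pm1\}^n$. If $g\in\GLP$ fixes $[\aaa]$ and every $[\aaa^{(i)}]$, then $g$ fixes every $[\uu]$ with $\aaa\cdot\uu\neq0$.
\end{lem}

\begin{proof}
Squaring $\aaa^{(i)}\cdot\uu=\aaa\cdot\uu-2a_iu_i$ gives
\begin{equation}\label{eqn:key}
4a_i\,(\aaa\cdot\uu)\,u_i=(\aaa\cdot\uu)^2-(\aaa^{(i)}\cdot\uu)^2+4 .
\end{equation}
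Let $g[\uu]=[\vv]$. By~(\ref{eqn:G}), replacing $\uu$ by $\vv$ does not change the right side for any $i$. So $(\aaa\cdot\uu)\uu=(\aaa\cdot\vv)\vv$. If $\aaa\cdot\uu\neq0$, then the sign vectors $\uu$ and $\vv$ are proportional, and $[\uu]=[\vv]$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:two}}]
By~(\ref{eqn:G}), the signed permutations of the $n$ coordinates induce a subgroup $H$ of $\GLP$. The sign changes induce the group $\{\pm1\}^n/\{\pm\1\}\cong S_2^k$, which acts regularly on $X$. The coordinate permutations normalize this group, fix $[\1]$, and act faithfully on the $n$ distinct pairs $[\1^{(i)}]$. Thus $H\cong S_2^k\rtimes S_{k+1}$.

Let $g\in\GLP$. After composing with a sign change, we may assume that $g$ fixes $[\1]$. Then $g$ permutes the pairs $[\1^{(i)}]$, which are the solutions of $|\1\cdot\uu|=n-2$. After composing with a coordinate permutation, we may assume that $g$ fixes these too. To obtain $\GLP=H$, it remains to show that $g$ is the identity.

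By Lemma~\ref{lem:fix}, $g$ fixes every $[\uu]$ with $\1\cdot\uu\neq0$. Put $\bb=\1^{(0)}$. The coordinate sums of $\bb$ and of the $\bb^{(i)}$ lie in $\{n,n-2,n-4\}$, and are nonzero because $n\geq5$. So $g$ fixes $[\bb]$ and every $[\bb^{(i)}]$. By Lemma~\ref{lem:fix} again, $g$ fixes every $[\uu]$ with $\bb\cdot\uu\neq0$. Since $\1\cdot\uu-\bb\cdot\uu=2u_0\neq0$, the two inner products never vanish together, and $g$ fixes every $[\uu]$.
\end{proof}

\section{The significance of the proof and future research}
The proof of Theorem~\ref{thm:two} exhibits every symmetry, and it shows that the exception at $k=3$ comes from the vanishing of $n-4$. It also makes the theorem independent of a case list that is delicate to compile. For example, $\frac12(x_1x_2+x_1x_3+x_2x_4-x_3x_4)$ takes only the values $\pm1$, but its pattern is not among those tested in the appendix of the arXiv version of~\cite{AB}.

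Lemma~\ref{lem:P} also decides the conjecture with which~\cite{AB} ends. Nothing below is needed for Theorems~\ref{thm:one} and~\ref{thm:two}. For $s$ levels, let $X=\{0,\dots,s-1\}^k$, and let $\M\f=\J$ in~(\ref{eqn:F}) state that all marginal totals of $\f$ on $t$ factors equal $N/s^t$. Then ${\rm Row}(\M)$ is spanned by the functions of at most $t$ coordinates, and for $s=2$ the set $\mathcal{F}$ is the same as before. We use the standard fact that the Hamming graph on $X$, in which two runs are adjacent when they differ in exactly one coordinate, has automorphism group $S_s\wr S_k$ \cite[Section~9.2]{BCN}.

\begin{thm}\label{thm:all}
Let $1\leq t\leq k-1$ if $s>2$, and let $1\leq t\leq k-2$ if $s=2$. Then $\GLP\cong S_2^k\rtimes S_{k+1}$ if $s=2$ and $t$ is even, and $\GLP\cong S_s\wr S_k$ otherwise.
\end{thm}

\begin{proof}
The projections of $\mathbb{R}^s$ onto the constants and onto their orthogonal complement have entries $1/s$ and $\delta_{ab}-1/s$. The projection $\PP$ onto ${\rm Row}(\M)$ is the sum of their $k$-fold tensor products in which the second occurs at most $t$ times. So, for runs at Hamming distance $d\geq1$,
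\[
s^k\PP(\x,\y)=\sum_{|l|\leq t}\ \prod_{i\in l}(s\delta_{x_iy_i}-1)
=[z^t]\,\frac{(1-z)^d\,(1+(s-1)z)^{k-d}}{1-z},
\]
where $[z^t]$ extracts the coefficient of $z^t$. (This is the classical summation formula for Krawtchouk polynomials, see Delsarte~\cite{Delsarte}.) The right side is the $t$th elementary symmetric function of a list of $k-1$ numbers, of which $d-1$ equal $-1$ and $k-d$ equal $s-1$.

Each of its terms is at most $(s-1)^t$, and all terms attain this bound when $d=1$. If $s>2$ and $d>1$, then some term has a factor $-1$ and is smaller. If $s=2$ and $1<d<k$, then the list contains both signs, and since $t\leq k-2$, exchanging a factor $1$ for a factor $-1$ gives two terms of opposite sign. If $s=2$ and $d=k$, then every term is $(-1)^t$. Thus the largest off-diagonal entries of $\PP$ occur exactly at $d\in\{1,k\}$ if $s=2$ and $t$ is even, and exactly at $d=1$ otherwise.

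In the latter case, Lemma~\ref{lem:P} shows that $\GLP$ preserves the Hamming graph. Conversely, every automorphism of that graph preserves $d$, and hence $\PP$.

In the former case $k\geq4$, and $\GLP$ preserves the graph that joins each $[\uu]$ to the pairs $[\uu^{(i)}]$. The distance from $[\uu]$ to $[\vv]$ in this graph is $(n-|\uu\cdot\vv|)/2$, so $\GLP$ is contained in the strength two group~(\ref{eqn:G}). Conversely, replacing $d$ by $n-d$ negates the list, which leaves the entry of $\PP$ unchanged because $t$ is even. So the entry depends only on $|n-2d|=|\uu\cdot\vv|$, and the two groups are equal. Theorem~\ref{thm:two} completes the proof.
\end{proof}

The conjecture does need these restrictions on $t$. If $t=k$, then $\mathcal{F}$ is a single constant vector and $\GLP=S_{s^k}$. If $s=2$ and $t=k-1$, then ${\rm Null}(\M)$ is spanned by the function $x_1\cdots x_k$, so $\GLP\cong S_{2^{k-1}}\wr S_2$. For $k=3$ this is the group of order $1152$ computed in~\cite{AB}.

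Lemma~\ref{lem:P} relies on small perturbations of a feasible point, which are not available in the ILP itself. We leave open the question of the values of $N$ for which the integer solutions have symmetries outside $\GLP$.

\begin{thebibliography}{99}

\bibitem{AB}
Arquette, D.M., Bulutoglu, D.A.: The linear programming relaxation permutation symmetry group of an orthogonal array defining integer linear program.
\newblock LMS Journal of Computation and Mathematics \textbf{19} (2016). arXiv:2104.11006

\bibitem{Bargmann}
Bargmann, V.: Note on Wigner's theorem on symmetry operations.
\newblock Journal of Mathematical Physics \textbf{5}, 862--868 (1964)

\bibitem{BCN}
Brouwer, A.E., Cohen, A.M., Neumaier, A.: Distance-Regular Graphs.
\newblock Springer-Verlag, Berlin (1989)

\bibitem{BM}
Bulutoglu, D.A., Margot, F.: Classification of orthogonal arrays by integer programming.
\newblock Journal of Statistical Planning and Inference \textbf{138}(3), 654--666 (2008)

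\bibitem{BR}
Bulutoglu, D.A., Ryan, K.J.: Integer programming for classifying orthogonal arrays.
\newblock Australasian Journal of Combinatorics \textbf{70}(3), 362--385 (2018)

\bibitem{Delsarte}
Delsarte, P.: An algebraic approach to the association schemes of coding theory.
\newblock Philips Research Reports Supplements \textbf{10} (1973)

\bibitem{DGP}
Deza, A., Goldengorin, B., Pasechnik, D.V.: The isometries of the cut, metric and hypermetric cones.
\newblock Journal of Algebraic Combinatorics \textbf{23}, 197--203 (2006)

\bibitem{DGL}
Deza, M., Grishukhin, V.P., Laurent, M.: The symmetries of the cut polytope and of some relatives.
\newblock In: P.~Gritzmann, B.~Sturmfels (eds.) Applied Geometry and Discrete Mathematics, DIMACS Series, vol.~4. American Mathematical Society (1991)

\bibitem{Geher}
Geh\'er, G.P.: An elementary proof for the non-bijective version of Wigner's theorem.
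\newblock Physics Letters A \textbf{378}, 2054--2057 (2014)

\bibitem{GBR}
Geyer, A.J., Bulutoglu, D.A., Ryan, K.J.: Finding the symmetry group of an LP with equality constraints and its application to classifying orthogonal arrays.
\newblock Discrete Optimization \textbf{32} (2019). arXiv:2104.10517

\bibitem{Margot}
Margot, F.: Symmetry in integer linear programming.
\newblock In: 50 Years of Integer Programming 1958--2008, pp. 647--686. Springer-Verlag, Berlin (2010)

\bibitem{Mirafzal}
Mirafzal, S.M.: Some other algebraic properties of folded hypercubes.
\newblock arXiv:1103.4351 (2011)

\end{thebibliography}
\end{document}
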